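# Decomposition Methods without Differentiability: A Sharp Bound at Limit Points

Claude

*Autonomous unpublished manuscript*

**Abstract—** Decomposition methods train support vector machines (SVM) by changing at most $q$ variables per iteration. Chang, Hsu, and Lin proved that all limit points of one such method are stationary if the objective is continuously differentiable. For nonsmooth objectives this can fail, and we determine by how much. We consider lower semicontinuous objectives under finite bounds and linear equations, with working sets selected from a first-order accurate model. At every limit point that satisfies a standard qualification, the rate of feasible descent in the $\ell_1$ norm is at most $w_r/\sqrt{q-r}$ for each $r<q$. Here $w_r$ is a Kolmogorov width of the subdifferential that takes the equations into account. The qualification is automatic for locally Lipschitz objectives. The factor $1/\sqrt{q-r}$ is optimal for all $r$ and $q$, and the theorem of Chang, Hsu, and Lin is a case with $w_1=0$. We apply the analysis to unsmoothed multiple kernel learning.

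**Index Terms—** Decomposition methods, nonsmooth optimization, support vector machines, working set selection.

## I. INTRODUCTION

Training a support vector machine on $n$ examples with labels $a\in\{-1,1\}^n$ amounts to solving

$$\min\ \tfrac12x^TQx-\mathbf 1^Tx,\qquad a^Tx=0,\quad 0\le x_i\le C. \tag{1}$$

The kernel matrix $Q$ is usually too large to store. Decomposition methods [2], [3] therefore choose a working set of at most $q$ indexes in each iteration and leave the other variables unchanged.

Chang, Hsu, and Lin [1] select the working set by minimizing the linearized objective over all feasible moves with at most $q$ nonzero components. They then take a projected gradient step on these components. Their main result, Theorem III.4, states that for $q\ge2$ and any continuously differentiable objective on the feasible set of (1), every limit point is stationary.

Later work covers the selection rule of Joachims [4], several linear equations and polynomial iteration bounds [5], separable nonsmooth terms [6], [7], and rates in the $\ell_1$ norm [8]. Yuan, Yuan, and Sun [9] consider the sum of a smooth, a separable convex, and a concave function under a coupling constraint.

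General nonsmooth terms behave differently. A point may then be optimal on every working set without being stationary. Analyses such as [10] exclude this by a regularity assumption. The difficulty already appears in multiple kernel learning, where the objective is a maximum of quadratics. There the usual remedy is to replace the problem by a smooth one [11], [12].

We keep the nonsmooth problem and bound the failure of stationarity. Let $\sigma(x)$ be the largest rate of feasible descent at $x$, measured in the $\ell_1$ norm. For (1), $2\sigma(x)$ is the violation of the maximal violating pair, the customary stopping criterion. For a lower semicontinuous objective under finite bounds and linear equations, we prove that

$$\sigma(x^*)\le\min_{0\le r<q}\frac{w_r(x^*)}{\sqrt{q-r}} \tag{2}$$

at every qualified limit point $x^*$ of the algorithm in Section II. The width $w_r$ measures how far the subdifferential is from a suitable $r$-dimensional affine space. Widths and qualified points are defined in Definition II.2. If the equations have rank $m<q$, then (2) has three consequences.

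- A continuously differentiable objective has $w_m=0$. This gives the theorem of [1].
- A qualified limit point is stationary whenever the rows of the equations, the differences of subgradients, and the horizon subgradients span fewer than $q$ dimensions. No convexity, continuity, or representation of the objective by smooth functions is needed.
- For an $L$-Lipschitz objective, every limit point has $\sigma\le L/\sqrt{q-m}$, whatever $n$ is.

To our knowledge, (2) and the last two consequences are new.

Several tools come from earlier work. Our rounding lemma combines the idea of Maurey's empirical method [13] (see also [14]) with balanced sampling [15]. The correction step uses the liftings of Walkup and Wets [16] inside an iteration of Lyusternik–Graves type [17]. Olikier and Waldspurger [18] analyze projected gradients by fixing a step length at the limit point and then considering iterates much closer than that length, and we do the same. The affine hull of the subdifferential as a measure of nonsmoothness is familiar from $\mathcal{VU}$-theory [19].

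Section II gives the algorithm and two lemmas on sparse directions, and Section III proves (2). Section IV treats nonsmooth formulations of SVM. Section V covers random working sets and shows that no selection rule can improve the constant in (2). Section VI concludes.

## II. GENERAL ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm, $\|d\|_0$ for the number of nonzero components of $d$, and $e_i$ for the unit vectors. The problem is

$$\min\ F(x)=g(x)+h(x),\qquad x\in\Omega=\{x\in\mathbb R^n\mid Ax=b,\ l\le x\le u\}, \tag{3}$$

where the bounds $l_i<u_i$ are finite and $m=\operatorname{rank}A\ge 0$. The cone of feasible directions at $x\in\Omega$ is

$$K(x)=\{d\mid Ad=0,\ \ d_i\ge0\text{ if }x_i=l_i,\ \ d_i\le0\text{ if }x_i=u_i\}.$$

Two assumptions hold throughout.

**(H1)** $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $X=\{x\in\Omega\mid g(x)<\infty\}$ is nonempty.

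**(H2)** $h$ is Lipschitz on $\Omega$. For each $x\in\Omega$, the directional derivative $h'(x;\cdot)$ exists on $K(x)$ and is concave on the intersection of $K(x)$ with each closed orthant.

One may always take $h=0$. The purpose of $h$ is to collect terms that contribute nothing to (2). Condition (H2) holds for continuously differentiable functions, for finite concave functions on $\mathbb R^n$, for separable Lipschitz functions with one-sided derivatives, and for sums of these.

The algorithm uses a *model* $\pi(x,z)$ of the decrease $F(x)-F(z)$. For $x\in X$, we require $\pi(x,\cdot)$ to be upper semicontinuous on $\Omega$ and equal to $-\infty$ outside $X$. We also require

$$|\pi(x,z)-(F(x)-F(z))|\le\omega(\|z-x\|)\,\|z-x\|,\qquad x,z\in X, \tag{4}$$

where $\omega$ is finite, nondecreasing, positive on $(0,\infty)$, and tends to $0$ at $0$.

The exact decrease is always a model. If $F=f+\varphi$ with $f$ continuously differentiable, another model is

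$$\pi(x,z)=\nabla f(x)^T(x-z)+\varphi(x)-\varphi(z). \tag{5}$$

For $0<\Delta\le\infty$, the selection problem is

$$\Pi(x,\Delta)=\max\{\pi(x,z)\mid z\in\Omega,\ \|z-x\|_0\le q,\ \|z-x\|\le\Delta\}. \tag{6}$$

The maximum is attained, and it is nonnegative because $\pi(x,x)=0$. An *$\eta$-solution* of (6) is a feasible $z$ with $\pi(x,z)\ge\eta\,\Pi(x,\Delta)$. For $\mu\in(0,1)$, we say that $z$ *passes the $\mu$-test* at $x$ if

$$F(x)-F(z)\ge\mu\,\pi(x,z).$$

The algorithm has two versions. Version A requires every $\pi(x,\cdot)$ to be concave. Version B accepts any model.

**Step 1)** Choose $1\le q\le n$, $\eta\in(0,1]$, $\mu_1,\mu_2\in(0,1)$, $\gamma_1,\gamma_2>0$, and $x_1\in X$. Set $k=1$.

**Step 2, Version A)** Find an $\eta$-solution $z$ of (6) at $x_k$ with $\Delta=\infty$. Choose a working set $B_k$ with $|B_k|\le q$ that contains the support of $z-x_k$. Let $\Omega_k$ be the set of points of $\Omega$ that agree with $x_k$ outside $B_k$, and put

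$$x_k(\alpha)=\arg\max_{z\in\Omega_k}\Big\{\pi(x_k,z)-\frac{\|z-x_k\|^2}{2\alpha}\Big\}.$$

Choose $\alpha_k>0$ so that $x_k^C=x_k(\alpha_k)$ passes the $\mu_1$-test. Require either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ such that $x_k(\bar\alpha_k)$ fails the $\mu_2$-test.

**Step 2, Version B)** For $\Delta=1,\frac12,\dots,2^{-k}$ in turn, find an $\eta$-solution of (6) at $x_k$. Let $x_k^C$ be the first one that passes the $\mu_1$-test, or $x_k$ if none does. Choose $B_k$ with $|B_k|\le q$ that contains the support of $x_k^C-x_k$.

**Step 3)** Choose $x_{k+1}\in\Omega$ that agrees with $x_k$ outside $B_k$ and satisfies $F(x_{k+1})\le F(x_k^C)$. Increase $k$ and return to Step 2.

For the model (5) with $\varphi=0$ and $\eta=1$, Version A includes the algorithm of [1], and $x_k^C$ is its Cauchy point. We regard a run that stops as a sequence that remains constant. The algorithm does not depend on how $F$ is split into $g$ and $h$.

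**Definition II.1:** The *slope* at $x\in X$ is

$$\sigma(x)=\limsup_{z\to x,\ z\in\Omega\setminus\{x\}}\frac{\max\{F(x)-F(z),0\}}{\|z-x\|_1},$$

with $\sigma(x)=0$ if $\Omega=\{x\}$. The point $x$ is *stationary* if $\sigma(x)=0$.

This is stationarity in the Fréchet sense, which implies stationarity in the limiting and Clarke senses. For differentiable $F$ it says that $\nabla F(x)^T(z-x)\ge0$ for all $z\in\Omega$, as in [1].

We use the limiting normal cone of [20]. For a closed set $E$ and $p\in E$, the cone $N_E(p)$ consists of all limits of $\lambda_j(p_j-\bar p_j)$, where $\lambda_j\ge0$, $p_j\to p$, and $\bar p_j$ is a nearest point of $E$ to $p_j$.

From now on $E$ is the epigraph of $g$. Its normals have nonpositive last component. The subdifferential and the horizon subdifferential are

$$\partial g(x)=\{\xi\mid(\xi,-1)\in N_E(x,g(x))\},\qquad \partial^\infty g(x)=\{\xi\mid(\xi,0)\in N_E(x,g(x))\}.$$

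If $g$ is $L$-Lipschitz near $x$, then $\partial^\infty g(x)=\{0\}$ and all subgradients have norm at most $L$ [20, Theorem 9.13].

**Definition II.2:** Let $x\in X$.

1. The point $x$ is *qualified* if no nonzero $\xi\in\partial^\infty g(x)$ satisfies $\xi^Td\ge0$ for all $d\in K(x)$.
2. The *width* $w_r(x)$ is the infimum of all $w\ge0$ for which there are a vector $\xi_0$ and a subspace $V$ with the following properties: $\dim V\le r$, the space $V$ contains $\partial^\infty g(x)$ and the rows of $A$, and
$$\operatorname{dist}(\xi,\xi_0+V)\le w\quad\text{for all }\xi\in\partial g(x).$$
If there is no such $w$, then $w_r(x)=+\infty$.

The first condition is the usual qualification for adding a constraint to a nonsmooth function. It holds wherever $g$ is locally Lipschitz.

A sparse descent step from a limit point is not enough for a convergence proof, because the iterates need not reach that point. We need such a step from all nearby points.

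**Definition II.3:** A point $x^*\in X$ is *improvable* if there is a $\delta>0$ such that the following holds for arbitrarily small $t>0$. For every $y\in\Omega$ with $\|y-x^*\|\le t^2$, there is a $z\in\Omega$ with

$$\|z-y\|_0\le q,\qquad \|z-y\|\le2t,\qquad F(z)\le F(x^*)-\delta t.$$

We will construct $z$ by rounding a descent direction and then correcting it. In the next two lemmas, $W_S$ denotes the columns of $W$ indexed by $S$.

**Lemma II.4:** Let $W$ be an $r\times n$ matrix with $r<q$, and let $\|\bar d\|_1=1$. There is a random vector $d$ with finitely many values such that

$$\mathbb E\,d=\bar d,\qquad \mathbb E\|d-\bar d\|^2\le\frac1{q-r}.$$

Each value satisfies $Wd=W\bar d$ and $\|d\|_1=1$, and $d_i\bar d_i>0$ whenever $d_i\neq0$. Its support $S$ satisfies

$$|S|-\operatorname{rank}W_S\le q-r. \tag{7}$$

*Proof:* After changing signs of coordinates, assume $\bar d\ge0$. Put $\tau=1/(q-r)$ and $J=\{i\mid0<\bar d_i<\tau\}$. Consider the polytope defined by

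$$Wd=W\bar d,\quad \mathbf 1^Td=1,\quad 0\le d_i\le\tau\ \ (i\in J),\quad d_i=\bar d_i\ \ (i\notin J).$$

It contains $\bar d$, so there is a random vertex $d$ with mean $\bar d$. For $i\in J$ we have $\mathbb E(d_i-\bar d_i)^2\le\mathbb E\,d_i^2\le\tau\bar d_i$. Summing over $J$ gives the variance bound.

Only (7) remains. At a vertex $d$, let $I=\{i\mid0<d_i<\tau\}$, which is a subset of $J$. The columns of $W_I$, each extended by the entry $1$, are linearly independent. Hence $|I|\le\operatorname{rank}W_S+1$. Every index of $S\setminus I$ has $d_i\ge\tau$. There are therefore at most $q-r$ such indexes, and at most $q-r-1$ if $I$ is nonempty. In both cases (7) follows. ∎

By (7), there is room in the working set for $r-\operatorname{rank}W_S$ further indexes. The next lemma fits a correction into this room. The added indexes may vary with the correction.

**Lemma II.5:** Let $x\in\Omega$, and let $W$ be an $r\times n$ matrix whose row space contains the rows of $A$. For an index set $S$, let $K_S\supseteq K(x)$ be the cone obtained by dropping the sign conditions for $i\in S$. There is a Lipschitz map $s:K_S\to K_S$ such that

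$$s(0)=0,\qquad Ws(c)=Wc,\qquad s(s(c))=s(c),$$

and $s(c)$ has at most $r-\operatorname{rank}W_S$ nonzero components outside $S$.

*Proof:* Let the columns of $T$ be those vectors $\pm e_i$, $i\notin S$, that the sign conditions permit. Let $P$ be the orthogonal projector of $\mathbb R^r$ onto the complement of the range of $W_S$. Put $M=PWT$. Then $\operatorname{rank}M\le r-\operatorname{rank}W_S$.

For $y$ in the cone generated by the columns of $M$, let $\lambda(y)$ be the lexicographically smallest point of $\{v\ge0\mid Mv=y\}$. It is a vertex, so it has at most $\operatorname{rank}M$ nonzero components. Also $\lambda(0)=0$.

The map $\lambda$ is a lifting in the sense of [16], and we check that it is Lipschitz. By Hoffman's theorem [21], the nonempty solution sets of a linear system with a fixed matrix are Lipschitz in the right-hand side, in the Hausdorff distance. Suppose that $\lambda_1,\dots,\lambda_{j-1}$ are Lipschitz. Then the set

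$$\{v\ge0\mid Mv=y,\ v_i=\lambda_i(y)\text{ for }i<j\}$$

is Lipschitz in $y$. So is the minimum $\lambda_j(y)$ of $v_j$ over this set.

For $c\in K_S$, the vector $PWc$ lies in the domain of $\lambda$. Define the components of $s(c)$ outside $S$ by $T\lambda(PWc)$, and those in $S$ by

$$W_S^{+}\big(Wc-WT\lambda(PWc)\big),$$

where $W_S^+$ is the pseudoinverse. The vector in parentheses is annihilated by $P$, so it lies in the range of $W_S$. Thus $Ws(c)=Wc$, and in particular $As(c)=0$. The sign conditions hold by the choice of $T$. Finally, $s(c)$ depends only on $Wc$, which gives $s(s(c))=s(c)$. ∎

## III. CONVERGENCE PROOF

We first show that a qualified point violating (2) is improvable. We then show that no limit point is improvable.

Fix a qualified point $x^*$, and fix $r,w,\xi_0,V$ as in Definition II.2. Let $W$ be an $r\times n$ matrix with row space $V$. After a translation and the subtraction of constants, assume $x^*=0$ and $g(0)=h(0)=0$.

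Moving the linear function $\xi_0^Tx$ from $g$ to $h$ preserves (H1), (H2), and $\partial^\infty g$, and it shifts $\partial g$ by $-\xi_0$. We may thus assume $\xi_0=0$. This normalization is in force in the next two lemmas. Write $K=K(0)$ and $\rho(p)=\operatorname{dist}(p,E)$.

**Lemma III.1:** For every $\epsilon>0$, all sufficiently small $p\in\mathbb R^{n+1}$ and $v\in V^\perp$ satisfy

$$\rho\big(p+(v,w\|v\|)\big)\le\rho(p)+\epsilon\|v\|.$$

*Proof:* Put $\hat v=(v,w\|v\|)$. An element of $N_E(0)$ is either $(\xi,0)$ with $\xi\in V$, or a positive multiple of $(\xi,-1)$ with $\operatorname{dist}(\xi,V)\le w$. In both cases its inner product with $\hat v$ is nonpositive.

For $p'\notin E$ with a nearest point $\bar p'\in E$, let $\nu=(p'-\bar p')/\rho(p')$. All cluster points of these unit vectors as $p'\to0$ belong to $N_E(0)$. Hence, for $p'$ in a small ball about $0$, we have $\nu^T\hat v\le\epsilon\|v\|$ for all $v\in V^\perp$. Moreover, as $\theta\downarrow0$,

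$$\rho(p'+\theta\hat v)\le\|p'-\bar p'+\theta\hat v\|=\rho(p')+\theta\,\nu^T\hat v+o(\theta).$$

Suppose that the segment from $p$ to $p+\hat v$ lies in this ball. The Lipschitz function $\theta\mapsto\rho(p+\theta\hat v)$ on $[0,1]$ then has upper right derivative at most $\epsilon\|v\|$ wherever it is positive. Integrating from its last zero, or from $0$ if it has none, proves the claim. ∎

We use the following form of the Mordukhovich criterion for metric regularity [20, Theorem 9.43 and Example 9.44].

**(MR)** Let $E$ and $Y$ be closed sets containing $0$, with $N_E(0)\cap-N_Y(0)=\{0\}$. There is a $\kappa>0$ such that, for all sufficiently small $p$ and all sufficiently small $y\in Y$, some $\tilde y\in Y$ satisfies

$$p+\tilde y\in E,\qquad\|\tilde y-y\|\le\kappa\operatorname{dist}(p+y,E).$$

The correction supplied by (MR) may change every variable. We now make it sparse.

**Lemma III.2:** For each index set $S$ there is a constant $\kappa'$ with the following property. For every sufficiently small $p\in\mathbb R^{n+1}$, there is a pair $(c,\tau)\in K_S\times\mathbb R$ such that

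$$p+(c,\tau)\in E,\qquad\|(c,\tau)\|\le\kappa'\rho(p),$$

and $c$ has at most $r-\operatorname{rank}W_S$ nonzero components outside $S$.

*Proof:* Let $Y=K_S\times\mathbb R$. An element of $-N_Y(0)$ has the form $(\xi,0)$ with $\xi^Td\ge0$ on $K_S\supseteq K$. Since $0$ is qualified, (MR) applies. Let $\Lambda$ be a Lipschitz constant of the map $s$ in Lemma II.5, and use Lemma III.1 with $\epsilon=1/(2\kappa(\Lambda+1))$.

Start with $(c_0,\tau_0)=0$. Given $(c_j,\tau_j)\in Y$ with $s(c_j)=c_j$, put $\rho_j=\rho(p+(c_j,\tau_j))$. By (MR), there is a pair $(\tilde c,\tilde\tau)\in Y$ within distance $\kappa\rho_j$ of $(c_j,\tau_j)$ such that $p+(\tilde c,\tilde\tau)\in E$. Set

$$c_{j+1}=s(\tilde c),\qquad v=c_{j+1}-\tilde c,\qquad\tau_{j+1}=\tilde\tau+w\|v\|.$$

Then $s(c_{j+1})=c_{j+1}$ and $v\in V^\perp$. Also

$$\|v\|\le\|s(\tilde c)-s(c_j)\|+\|c_j-\tilde c\|\le(\Lambda+1)\kappa\rho_j.$$

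Lemma III.1, applied at $p+(\tilde c,\tilde\tau)$, gives $\rho_{j+1}\le\epsilon\|v\|\le\rho_j/2$.

The step from $(c_j,\tau_j)$ to $(c_{j+1},\tau_{j+1})$ has length at most $\kappa_1\rho_j$, where $\kappa_1=\kappa+(1+w)(\Lambda+1)\kappa$. By induction, all the pairs and all the vectors $v$ above have norm at most $2\kappa_1\rho(p)\le2\kappa_1\|p\|$. For small $p$, this justifies every use of (MR) and Lemma III.1.

The sequence converges to a pair $(c,\tau)\in Y$ of norm at most $2\kappa_1\rho(p)$. Since $E$ is closed, $p+(c,\tau)\in E$. Since $s$ is continuous, $s(c)=c$, which gives the bound on the support. ∎

**Theorem III.3:** Let $x^*\in X$ be qualified. If $\sigma(x^*)>w_r(x^*)/\sqrt{q-r}$ for some $r<q$, then $x^*$ is improvable.

*Proof:* Choose $w,\xi_0,V$ as in Definition II.2 and a finite $\sigma_0<\sigma(x^*)$ so that

$$2\delta:=\sigma_0-\frac{w}{\sqrt{q-r}}>0.$$

Normalize as above. There are nonzero points $z_j\to0$ in $\Omega$ with $F(z_j)\le-\sigma_0t_j$, where $t_j=\|z_j\|_1$. After passing to a subsequence, $z_j/t_j\to\bar d\in K$ with $\|\bar d\|_1=1$.

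The points $(z_j,-\sigma_0t_j-h(z_j))$ lie in $E$. By (H2), $h(z_j)=t_jh'(0;\bar d)+o(t_j)$. With $\beta_0=-\sigma_0-h'(0;\bar d)$, we obtain

$$\rho(t_j\bar d,t_j\beta_0)=o(t_j). \tag{8}$$

Apply Lemma II.4 to $\bar d$. All values of the random vector lie in $K$ and in one closed orthant. By (H2) and Jensen's inequality,

$$\mathbb E\big[h'(0;d)+w\|d-\bar d\|\big]\le h'(0;\bar d)+\frac w{\sqrt{q-r}}.$$

Fix a value $d$ for which the expression in brackets is at most the right-hand side, and let $S$ be its support. With $\beta=\beta_0+w\|d-\bar d\|$, we have

$$\beta+h'(0;d)\le-2\delta. \tag{9}$$

Since $d-\bar d\in V^\perp$, Lemma III.1 and (8) give $\rho(t_jd,t_j\beta)=o(t_j)$.

Now let $y\in\Omega$ with $\|y\|\le t_j^2$. All estimates below are uniform in $y$. The point $p=(y+t_jd,t_j\beta)$ satisfies $\rho(p)=o(t_j)$. For large $j$, Lemma III.2 therefore supplies $(c,\tau)=o(t_j)$ such that

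$$z=y+t_jd+c\quad\text{satisfies}\quad g(z)\le t_j\beta+\tau. \tag{10}$$

By (7),

$$\|z-y\|_0\le|S|+r-\operatorname{rank}W_S\le q.$$

Also $\|z-y\|\le2t_j$ for large $j$, because $\|d\|\le\|d\|_1=1$.

Next we check feasibility. For large $j$ and $i\in S$, the number $t_jd_i+c_i$ has the sign of $d_i$. For $i\notin S$, the component $c_i$ obeys the sign conditions of $K$. Thus $z-y\in K$. In particular $Az=Ay$, and no component moves toward a bound that is active at $x^*$. The other bounds hold because $z$ is close to $x^*$. Hence $z\in\Omega$.

Finally, (H2) gives $h(z)=t_jh'(0;d)+o(t_j)$. By (9) and (10),

$$F(z)\le-2\delta t_j+o(t_j)\le-\delta t_j$$

for large $j$. ∎

We turn to the algorithm. The next lemma adapts the projected gradient analysis of [22] and [1] to concave models. Let $D>0$ be an upper bound on the diameter of $\Omega$.

**Lemma III.4:** In Version A, let $\epsilon>0$ and $\mu\in(0,1)$. There is an $\alpha_0>0$, independent of $k$, such that $\max_{z\in\Omega_k}\pi(x_k,z)\ge\epsilon$ implies the following.

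1. $\pi(x_k,x_k(\alpha))\ge\min\{\epsilon/2,\ \alpha\epsilon^2/(4D^2)\}$ for all $\alpha>0$.
2. $x_k(\alpha)$ passes the $\mu$-test for all $0<\alpha\le\alpha_0$.

*Proof:* Write $\pi_\alpha=\pi(x_k,x_k(\alpha))$ and $\theta=\|x_k(\alpha)-x_k\|$. Concavity and the optimality of $x_k(\alpha)$ give

$$\pi(x_k,z)\le\pi_\alpha+\alpha^{-1}(x_k(\alpha)-x_k)^T(z-x_k(\alpha)),\qquad z\in\Omega_k.$$

Taking $z=x_k$ yields $\pi_\alpha\ge\theta^2/\alpha$. Taking a maximizer of $\pi(x_k,\cdot)$ yields $\epsilon\le\pi_\alpha+\theta D/\alpha$. So either $\pi_\alpha\ge\epsilon/2$ or $\theta/\alpha\ge\epsilon/(2D)$. This proves 1). It also shows that $\pi_\alpha\ge\theta\epsilon/(2D)$ in both cases.

If the $\mu$-test fails, then (4) gives $(1-\mu)\pi_\alpha<\omega(\theta)\theta$. Hence $\theta>0$ and $\omega(\theta)>(1-\mu)\epsilon/(2D)$. This forces $\theta\ge\theta_0$ for some $\theta_0>0$ independent of $k$ and $\alpha$. From $\pi_\alpha\ge\theta^2/\alpha$ we also get $(1-\mu)\theta/\alpha<\omega(D)$. Thus 2) holds with $\alpha_0=(1-\mu)\theta_0/\omega(D)$. ∎

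If the maximum in Lemma III.4 is zero, then $x_k(\alpha)=x_k$, which passes every test. Backtracking therefore always produces an admissible $\alpha_k$, for example with $\mu_1=\mu_2$ and $\gamma_2=1/2$.

**Lemma III.5:** In either version, every limit point of $\{x_k\}$ belongs to $X$ and is not improvable.

*Proof:* Accepted points have nonnegative model value, so $F(x_k)$ is nonincreasing. Since $F$ is lower semicontinuous on the compact set $\Omega$, it is bounded below, and every limit point $x^*$ satisfies $F(x^*)\le F(x_k)$ for all $k$. In particular $x^*\in X$.

Suppose that $x^*$ is improvable. Fix $t\le1/2$ as in Definition II.3, so small that $8\omega(4t)\le(1-\mu_1)\eta\delta$. Put $\epsilon=\eta\delta t/2$. Infinitely many $k$ satisfy $\|x_k-x^*\|\le t^2$. For these $k$, (4) gives

$$\Pi(x_k,2t)\ge\delta t-2t\,\omega(2t)\ge\delta t/2.$$

Thus every $\eta$-solution of (6) with $\Delta\ge2t$ has model value at least $\epsilon$.

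In Version A, Lemma III.4 with $\mu=\mu_2$ shows that $\alpha_k\ge\alpha_*:=\min\{\gamma_1,\gamma_2\alpha_0\}$. Hence

$$F(x_k)-F(x_{k+1})\ge\mu_1\min\{\epsilon/2,\ \alpha_*\epsilon^2/(4D^2)\}.$$

In Version B, the list of radii contains some $\Delta\in[2t,4t)$ once $k$ is large. At that radius, the error in (4) is at most $4t\,\omega(4t)\le(1-\mu_1)\epsilon$, so every $\eta$-solution passes the test. A point is therefore accepted at this radius or a larger one, and $F(x_k)-F(x_{k+1})\ge\mu_1\epsilon$.

In both versions $F$ decreases by a fixed positive amount infinitely often. This contradicts its boundedness below. ∎

The main theorem follows.

**Theorem III.6:** Assume (H1) and (H2). Let $\{x_k\}$ be generated by Version A with a concave model, or by Version B with any model. Then every qualified limit point $x^*$ satisfies

$$\sigma(x^*)\le\min_{0\le r<q}\frac{w_r(x^*)}{\sqrt{q-r}}.$$

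In particular, $x^*$ is stationary if the rows of $A$, the set $\partial^\infty g(x^*)$, and the differences of elements of $\partial g(x^*)$ together span a space of dimension less than $q$.

*Proof:* By Lemma III.5, $x^*$ is not improvable, so Theorem III.3 gives the inequality. For the last statement, let $V$ be the indicated span and $r=\dim V$. Take any $\xi_0\in\partial g(x^*)$, or $\xi_0=0$ if this set is empty. Then $w_r(x^*)=0$. ∎

Theorem III.4 of [1] is the case of a continuously differentiable $h$ with $g=0$, $A=a^T$, and $r=1$. In the general statement $g$ may be discontinuous, and it may be the indicator function of a closed set. Beyond (H1), only its behavior at the limit point matters.

## IV. NONSMOOTH FORMULATIONS OF SVM

Our first application needs no information on the structure of the nonsmooth term.

**Corollary IV.1:** Let $g$ be $L$-Lipschitz on a neighborhood of $\Omega$, and let $q>m$. Then every limit point of the algorithm satisfies

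$$\sigma(x^*)\le \frac{L}{\sqrt{q-m}}.$$

If $F$ is also convex and $D_1$ is the $\ell_1$ diameter of $\Omega$, then

$$\lim_{k\to\infty}F(x_k)-\min_\Omega F\le\frac{LD_1}{\sqrt{q-m}}.$$

*Proof:* All points are qualified. Taking the row space of $A$ for $V$, and $\xi_0=0$, gives $w_m\le L$. For convex $F$, we have $F(x^*)-F(z)\le\sigma(x^*)\|z-x^*\|_1$ for all $z\in\Omega$. By continuity and monotonicity, $F(x_k)\to F(x^*)$. ∎

For the rest of this section, $\Omega$ is the feasible set of (1) and

$$F(x)=\max_{1\le j\le N}f_j(x), \tag{11}$$

where the $f_j$ are continuously differentiable on $\mathbb R^n$. Multiple kernel learning [11] has this form, with $f_j(x)=\frac12x^TQ_jx-\mathbf 1^Tx$. The function

$$\pi(x,z)=F(x)-\max_j\{f_j(x)+\nabla f_j(x)^T(z-x)\} \tag{12}$$

is concave in $z$ and satisfies (4). Version A therefore applies even if the kernels are indefinite.

**Corollary IV.2:** Let $x^*$ be a limit point of the algorithm for (11). Define

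$$J=\{j\mid f_j(x^*)=F(x^*)\},\qquad R=\min_{\xi_0}\max_{j\in J}\|\nabla f_j(x^*)-\xi_0\|_\infty.$$

1. If $|J|<q$, then $x^*$ is stationary.
2. If $q$ is even, then $\sigma(x^*)\le R\sqrt{2\ln|J|/q}$.

*Proof:* Take $g=F$ and $h=0$. The function $F$ is locally Lipschitz, and $\partial F(x^*)$ is the convex hull of the gradients $\nabla f_j(x^*)$, $j\in J$. Their differences, together with $a$, span at most $|J|$ dimensions. So 1) follows from Theorem III.6.

For 2), suppose that the bound fails. We have $F'(x^*;d)=\max_{j\in J}\nabla f_j(x^*)^Td$. Hence there is a $\bar d\in K(x^*)$ with $\|\bar d\|_1=1$ and $F'(x^*;\bar d)=-\sigma(x^*)$.

Since $a^T\bar d=0$, each of the sets $\{i\mid a_i\bar d_i>0\}$ and $\{i\mid a_i\bar d_i<0\}$ carries half of the $\ell_1$ norm of $\bar d$. Draw $q/2$ indexes independently from each set, with probabilities $2|\bar d_i|$. Let $d$ be the average of the $q$ resulting vectors $\operatorname{sign}(\bar d_i)e_i$. Then $d\in K(x^*)$, $\|d\|_0\le q$, $\|d\|_1=1$, and $\mathbb E\,d=\bar d$.

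Let $\xi_0$ attain $R$, and put $Z_j=(\nabla f_j(x^*)-\xi_0)^T(d-\bar d)$ for $j\in J$. This is a sum of $q$ independent centered variables, each confined to an interval of length $2R/q$. Hoeffding's lemma gives $\mathbb E\exp(\theta Z_j)\le\exp(\theta^2R^2/(2q))$. Consequently,

$$\mathbb E\max_{j\in J}Z_j\le\inf_{\theta>0}\Big(\frac{\ln|J|}\theta+\frac{\theta R^2}{2q}\Big)=R\sqrt{\frac{2\ln|J|}q}.$$

Since

$$F'(x^*;d)\le-\sigma(x^*)+\xi_0^T(d-\bar d)+\max_{j\in J}Z_j,$$

some value $d$ has $F'(x^*;d)<0$. For small $t$ and $y\in\Omega$ with $\|y-x^*\|\le t^2$, the point $z=y+td$ is feasible. It satisfies $F(z)=F(x^*)+tF'(x^*;d)+o(t)$, uniformly in $y$. Thus $x^*$ is improvable, contrary to Lemma III.5. ∎

So exact stationarity needs only one more variable than there are active kernels. For given $R$ and a given tolerance, a working set logarithmic in their number is enough.

When $q\ge N+1$, the selection for (12) reduces to one linear program, by a device from the theory of rate certifying working sets [5]. Let $T$ have the $2n$ columns $(C-x_i)e_i$ and $-x_ie_i$, and solve

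$$\max\ \zeta\quad\text{subject to}\quad \zeta\le\pi(x,x+Tv),\quad a^TTv=0,\quad\mathbf 1^Tv\le1,\quad v\ge0.$$

Every feasible $v$ gives $x+Tv\in\Omega$. Conversely, every $z\in\Omega$ equals $x+Tv$ for some $v\ge0$ with $\mathbf 1^Tv\le n$. By concavity, the optimal value is thus at least $\Pi(x,\infty)/n$.

The program has $2n+1$ variables and $N+2$ linear constraints besides $v\ge0$. An optimal vertex therefore has $\|v\|_0\le N+1$. It yields a $1/n$-solution of (6) with $\Delta=\infty$, and all limit points of the resulting method are stationary.

## V. GENERAL WORKING SET SELECTIONS

Theorem III.3 concerns only the function $F$, so it can be combined with other selection rules. The following rule avoids (6) altogether.

**Corollary V.1:** Assume (H1) and (H2), and fix $x_1\in X$. Suppose that, conditionally on the past, each set of $q$ indexes is chosen as $B_k$ with probability at least $p_0>0$. Let $x_{k+1}$ be a measurably chosen minimizer of $F$ over the points of $\Omega$ that agree with $x_k$ outside $B_k$. Then, with probability one, every qualified limit point satisfies (2).

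*Proof:* Let

$$G(x)=F(x)-\min\{F(z)\mid z\in\Omega,\ \|z-x\|_0\le q\}.$$

The conditional expectation of $F(x_k)-F(x_{k+1})$ is at least $p_0G(x_k)$. Since $F$ is bounded below, $\sum_k\mathbb E\,G(x_k)<\infty$. So $G(x_k)\to0$ almost surely.

Any limit point $x^*$ has $F(x^*)\le F(x_k)$ for all $k$. If it were improvable, then $G(x_k)\ge\delta t$ would hold infinitely often for some fixed $t>0$. Theorem III.3 completes the proof. ∎

We now show that no rule does better in the worst case. Call $x\in X$ a *trap* if $F(z)>F(x)$ for all $z\in\Omega$ with $1\le\|z-x\|_0\le q$. A feasible method that starts at a trap, changes at most $q$ variables at a time, and never increases $F$ cannot move. A trap is thus a limit point under every selection rule.

**Theorem V.2:** Let $q\ge1$ and $\epsilon>0$. In each of the following cases there is a convex problem (3) for which $0$ is a trap with the stated properties.

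1. For any $0\le r<q$: $g$ is Lipschitz, $w_r(0)\le1$, and $\sigma(0)\ge1/\sqrt{q-r}-\epsilon$.
2. $g$ is Lipschitz, $w_q(0)=0$, and $\sigma(0)>0$.
3. $\Omega$ is the feasible set of (1), $g$ is $1$-Lipschitz, and $\sigma(0)\ge1/\sqrt q-\epsilon$.
4. $0$ is not qualified, $w_1(0)=0$, and $\sigma(0)>0$.

Hence the constant in (2) is optimal for every $r$ and $q$, the strict inequality $r<q$ is needed for stationarity, and the qualification cannot be dropped. On the SVM feasible set, Corollary IV.1 is optimal up to the factor $\sqrt{q/(q-1)}$.

*Proof:* In 1), 2), and 4), take $\Omega=[0,1]^n$ with no equations.

1) Write $x=(y,z)\in\mathbb R^r\times\mathbb R^{n-r}$ and $\zeta=\mathbf 1^Tz$. For $0<c<1/\sqrt{q-r}$ and $\theta>0$, let $h=-c\zeta$ and

$$g(x)=\|z\|+\sum_{j=1}^r|y_j/\theta-\zeta|.$$

Let $V$ be the span of the gradients of the $r$ linear forms inside the absolute values. Every subgradient of $g$ is within distance $1$ of $V$, so $w_r(0)\le1$.

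Consider $x\in\Omega$ with $1\le\|x\|_0\le q$. If $z=0$, then $F(x)=\|y\|_1/\theta>0$. If $z\ne0$ and some $y_j=0$, then $F(x)\ge\|z\|+(1-c)\zeta>0$. In the remaining case, $1\le\|z\|_0\le q-r$, and so $\|z\|\ge\zeta/\sqrt{q-r}>c\zeta$. Thus $0$ is a trap.

The direction $y=\theta\mathbf 1$, $z=\mathbf 1/(n-r)$ shows that

$$\sigma(0)\ge\frac{c-(n-r)^{-1/2}}{1+r\theta}.$$

Choose $c$ close to $1/\sqrt{q-r}$, $n$ large, and $\theta$ small.

2) Let $n=q+1$, $h=-x_n$, and $g=2\sum_{j\le q}|x_j-x_n|$. Then $w_q(0)=0$. A nonzero $x\in\Omega$ with a zero component has $F(x)>0$, so $0$ is a trap. The direction $\mathbf 1$ gives $\sigma(0)\ge1/n$.

3) Let $n$ be even, with $n/2$ labels of each sign. Take $g=\|x\|$ and $h=-c\mathbf 1^Tx$ with $0<c<1/\sqrt q$. By the Cauchy–Schwarz inequality, $0$ is a trap. The feasible direction $\mathbf 1$ gives $\sigma(0)\ge c-n^{-1/2}$. Choose $c$ close to $1/\sqrt q$ and $n$ large.

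4) Let $n=q+2$ and $h=-x_1$. Let $g$ be the indicator function of the convex set

$$\Big\{x\ \Big|\ x_n+\sum_{i=1}^{q}(x_i-x_{i+1})^2\le0\Big\}.$$

Both $\partial g(0)$ and $\partial^\infty g(0)$ equal the ray generated by $e_n$. So $w_1(0)=0$, and $0$ is not qualified. The set $X$ consists of the points $(t,\dots,t,0)$ with $0\le t\le1$. Each of these other than $0$ has $q+1$ nonzero components. Hence $0$ is a trap, and $\sigma(0)=1/(q+1)$. ∎

## VI. CONCLUSIONS

The convergence theorem of Chang, Hsu, and Lin is a zero-width case of a sharp inequality. The inequality holds for lower semicontinuous objectives at all qualified limit points. Of the $q$ variables in a working set, $r$ can be used to handle $r$ dimensions of equations and nonsmoothness exactly. The other $q-r$ reduce the effect of what remains by the factor $1/\sqrt{q-r}$.

The results concern limit points. They give no iteration bound and do not assert convergence of the whole sequence. As in [1], the selection problem contains a cardinality constraint, and we do not claim that it can be solved efficiently for every objective. Section IV gives an efficient selection for a maximum of $N<q$ smooth functions, and Section V replaces the selection by random sampling.
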